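# The Size and Test Error of Optimal Decision Trees on Noisy Data with Many Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers compute smallest decision trees in the hope that these generalize well. We determine how well they do on noisy two-class data with a large number $d$ of continuous features. Draw $n$ examples from any distribution with a density on $\mathbb R^d$, where $n$ is large enough for that distribution. With high probability, every smallest perfect tree then has $(H(Y\mid X)\pm o(1))\,n/\ln d$ cuts, and its test error is within $o(1)$ of the Cover–Hart limit of the nearest-neighbor rule. The $o(1)$ terms vanish as $d\to\infty$, uniformly over the distributions.

Perfect trees are one end of an explicit curve. For a budget of misclassifications, the optimal size is given by the conditional rate–distortion function of the labels, and the test error has a closed form. The same test error arises for trees that are optimal under a size penalty or a corresponding depth limit. If half of the features are independent noise and the labels are a noisy version of a fixed tree, then the results for the size criteria hold already for $n$ polylogarithmic in $d$. Some assumption on the joint distribution is needed: we give a distribution with uniform marginals and arbitrarily little noise on which, for infinitely many $n$, every smallest perfect tree has test error nearly $1/2$ or worse.

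## 1 Introduction

A decision tree classifies points of $\mathbb R^d$ by a hierarchy of axis-parallel cuts. Provably optimal trees can now be computed for several objectives. One can ask for a smallest *perfect* tree, that is, one without training errors (Bessiere, Hebrard, and O'Sullivan 2009; Komusiewicz et al. 2023; Staus et al. 2024). One can also minimize the number of errors plus a size penalty (Hu, Rudin, and Seltzer 2019), or the number of errors under a depth limit (Demirović et al. 2022). A main reason for this effort is the belief that small trees are accurate on unseen data. Occam's razor justifies this belief when a fixed tree labels the data without noise (Blumer et al. 1987). With noise, a perfect tree grows linearly with the sample, and such bounds no longer determine its test error.

Experiments give a mixed picture (Murphy and Pazzani 1994; van der Linden et al. 2024). Our starting point is the evaluation of the solver Witty by Staus et al. (2024). They put forward the hypothesis that smallest perfect trees have about the same test error as the much smaller imperfect trees of the heuristic YaDT. They also observe that their trees often have nearly minimum depth, and they name depth limits and misclassification budgets as next steps. This leads to the question studied here: how large and how accurate is an optimal tree for a given number of permitted training errors?

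Our main result answers this question for continuous features in high dimension. Let $\mu=\mu(X)$ be the probability of the less likely class at the point $X$, and let $h$ be the binary entropy in nats. For a *level* $\omega\in[0,1/2)$, put

$$
\tau_\omega=\mathbb E\min(\mu,\omega),\qquad
I_\omega=\mathbb E\,\big(h(\mu)-h(\omega)\big)_+,\qquad
R_\omega=\mathbb E\Big[\mu+\frac{(1-2\mu)(\mu-\omega)_+}{1-2\omega}\Big].
\tag{1}
$$

As $\omega$ grows, $\tau_\omega$ moves continuously from $0$ towards the Bayes risk $\mathbb E\mu$. Let $\varepsilon=\ln\ln d/\ln d$. Suppose that $X$ has a density, that $d$ exceeds an absolute constant, and that $n$ is large enough for the distribution. We show that, with high probability, *every* smallest tree with at most $\tau_\omega n$ training errors has

$$
\text{size }\ \big(I_\omega\pm O(\varepsilon)\big)\frac{n}{\ln d}
\qquad\text{and}\qquad
\text{test error }\ R_\omega\pm O\Big(\frac{\sqrt\varepsilon}{1-2\omega}\Big)
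$$

(Theorem 5.1). The constants are absolute, and the noise may depend on $X$ arbitrarily. The same test error arises for a size penalty and for a corresponding depth limit (Theorems 5.1 and 5.2). Moreover, some tree within the error budget has both the size above and the depth of a complete binary tree of that size (Theorem 4.4).

For perfect trees, $I_0$ is the conditional entropy $H(Y\mid X)$, and $R_0=2\,\mathbb E[\mu(1-\mu)]$ is the limiting error of the nearest-neighbor rule (Cover and Hart 1967). Thus, in this regime, solving the NP-hard training problem gives the accuracy of a nearest-neighbor lookup. With 10% label noise, the formulas read as follows.

| Training error $\tau_\omega$ | 0% | 2% | 5% | 10% |
|---|---|---|---|---|
| Size $I_\omega$, in units of $n/\ln d$ | 0.325 | 0.227 | 0.127 | 0 |
| Test error $R_\omega$ | 18.0% | 16.7% | 14.4% | 10.0% |

The table quantifies how far the hypothesis above is from holding against a method that approaches the Bayes risk. We also obtain a sharp threshold for regularization. For a constant noise rate $p\in(0,1/2)$, a penalty of $\alpha\ln d$ errors per cut attains the Bayes risk as $d\to\infty$ if and only if $\alpha\ge 1/\ln\frac{1-p}{p}$.

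The closest earlier work concerns other models. Manoj and Srebro (2023) show that the shortest program that fits the data has limiting test error $2p(1-p)$ under independent label noise of rate $p$. For general noise they obtain an upper bound. Harel et al. (2024) prove the analogous statements for smallest binary threshold networks. We follow the plan of these two papers, which is to match a construction of small models with a generalization bound that has the right leading constant. Zhu and Srebro (2025) analyze the regularization path of two-part description-length rules, in the worst case over priors and distributions. Our result is two-sided for each distribution, also with input-dependent noise and with training errors.

For optimal trees, Xu, Ghosh, and Tan (2026) prove oracle inequalities, which bound the excess risk from above. Tan, Agarwal, and Yu (2021) use the rate–distortion function of the *features* to prove lower bounds for regression trees. Here it is the *labels* that are compressed: $(\tau_\omega,I_\omega)$ is their conditional rate–distortion curve in its reverse water-filling form (see Cover and Thomas 2006). That good lossy codes imitate the optimal test channel is a known principle in information theory (Weissman and Ordentlich 2005). Our task is to show that decision trees are such codes, and that the imitation extends to unseen points.

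The proof has three steps. First, we show that a cut stores at most about $\ln d$ nats, and that a tree needs additional cuts if its test error deviates from $R_\omega$ in either direction (Section 3). Second, we show that on small blocks of examples every tree shape can be filled so that its cuts store about $\ln d$ nats each (Section 4). The freedom to choose the shape is what gives the results on depth. Third, we compare the two bounds (Section 5). Section 6 then shows that continuous marginals alone do not suffice. Without an assumption on the joint distribution, size minimization can overfit catastrophically in the sense of Mallinar et al. (2022).

## 2 Preliminaries

We write $x[i]$ for the $i$th feature of $x\in\mathbb R^d$ and $a_+=\max(a,0)$. A *shape* is an ordered rooted binary tree. A *decision tree* $T$ is a shape with a class in $\{0,1\}$ at each leaf and a *cut* $(i,t)$ at each inner vertex. The cut sends $x$ to the left if $x[i]\le t$ and to the right otherwise. We allow every real threshold $t$, so our statements about all optimal trees cover every convention for placing thresholds. The *size* $|T|$ is the number of cuts. The *depth* is the largest number of cuts on a root-to-leaf path. The points that reach a leaf form a box, called a *cell* of $T$.

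Let $P$ be a distribution of pairs $(X,Y)\in\mathbb R^d\times\{0,1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. **All distributions in this paper have continuous features**, meaning that no $X[i]$ has an atom. The data set $S$ consists of $n$ independent examples from $P$. Almost surely no two examples agree in any feature, and we assume this throughout. We write $\operatorname{err}(T)$ for the number of examples that $T$ misclassifies and $R(T)=P(T(X)\ne Y)$ for its *risk*, or test error. We study the solutions of the following problem.

> **Minimum-Size Decision Tree with Errors**
> *Instance:* A data set $S$ and a budget $e\ge0$.
> *Task:* Find a smallest decision tree $T$ with $\operatorname{err}(T)\le e$.

**Conventions.** The dimension $d$ is at least a sufficiently large absolute constant, and all constants hidden by $O(\cdot)$ are absolute. We put

$$\Lambda=\ln d,\qquad \varepsilon=\frac{\ln\Lambda}{\Lambda},\qquad \gamma=\Lambda^{-4}.$$

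*With high probability* (w.h.p.) means with probability at least $1-C\exp(-n/(C\Lambda^8))$ for an absolute constant $C$.

We fix a level $\omega\in[0,1/2)$ and let $\beta=\ln\frac{1-\omega}{\omega}$. For $\omega=0$ we have $\beta=\infty$ and use the convention $\infty\cdot0=0$. For $p\in[0,1]$ and $\mu=\min(p,1-p)$, let

$$\theta(p)=\min(\mu,\omega),\qquad \iota(p)=(h(p)-h(\omega))_+,\qquad \rho(p)=\mu+\frac{(1-2\mu)(\mu-\omega)_+}{1-2\omega}.$$

The quantities $\tau_\omega,I_\omega,R_\omega$ in (1) are the expectations of these functions at $\eta(X)$. The function $\theta$ is concave and 1-Lipschitz, and $\rho$ is 2-Lipschitz. We also have $|\iota(p)-\iota(p')|\le|h(p)-h(p')|\le h(|p-p'|)$.

We use the inequality of McDiarmid (1989). If a function $F$ of $n$ independent variables changes by at most $a$ when one of them is replaced, then $F$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/(na^2))$. Such a function also has variance at most $na^2$.

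**Regular distributions.** The following notion determines how many examples we need.

**Definition 2.1.** Let $G$ be a decision tree. A distribution $Q$ is *simple on $G$* if, conditioned on any cell of positive probability,

1. the label is independent of $X$, and
2. at least $d/2$ features, called *free*, are mutually independent and jointly independent of the remaining features.

A distribution $P$ is *$K$-regular* if it is within total variation distance $\gamma$ of a distribution that is simple on a tree with at most $K$ cells.

For example, suppose that half of the features are independent noise and the others have an arbitrary joint distribution. If $\eta$ is within $\gamma$ in $L^1(P)$ of a $[0,1]$-valued function that is constant on the $K$ cells of a tree, then $P$ is $K$-regular. No noise features are needed if there is a density.

**Lemma 2.2 (★).** *If $X$ has a density, then $P$ is $K$-regular for some $K$.*

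In Sections 2–5, $P$ is $K$-regular, and $G$ and $Q$ are as in Definition 2.1. For a cell $c$ of $G$, let $p_c=Q(Y=1\mid X\in c)$, with $p_c=0$ if $Q(c)=0$. Define a measure on $\mathbb R^d$ by $\Delta(A)=|P-Q|(A\times\{0,1\})$. Its total mass is at most $2\gamma$.

**Lemma 2.3 (★).**

1. *For each box $A$ in a cell $c$, we have $\big|\mathbb E_P[\theta(\eta(X))\mathbf 1_{X\in A}]-Q(A)\theta(p_c)\big|\le2\Delta(A)$.*
2. *Replacing $P$ by $Q$ changes $\tau_\omega$ and $R_\omega$ by $O(\gamma)$ and $I_\omega$ by $O(\varepsilon)$.*
3. *One can couple $S\sim P^n$ and $S'\sim Q^n$ so that w.h.p. they differ in at most $2\gamma n$ positions, and so that each box $A$ contains at most $n\Delta(A)$ examples of $S\setminus S'$ in expectation.*

The appendix contains the proofs of all statements marked with (★).

## 3 Lower bound

We bound the size of every tree from below in terms of its training error and its risk. The leading constant has to be exact, because Section 5 reads off the risk from the gap between the lower and the upper bound.

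**Counting trees.** Describing each threshold separately costs $\ln n$ nats per cut, which is too much. We describe all thresholds together by the numbers of points in the leaves. A related count, by recursion on the number of points sent to each side, is used by Leboeuf, LeBlanc, and Marchand (2022).

**Lemma 3.1.** *The trees of size $s$ induce at most $2(8d)^s\binom{N+s}{s}$ labelings on any $N$ points.*

*Proof.* There are at most $4^s$ shapes, $d^s$ choices of features, and $2^{s+1}$ choices of classes. There are $\binom{N+s}{s}$ ways to prescribe the number of points in each leaf. These numbers determine how many points each inner vertex sends to the left. Going down from the root, this number and the feature determine which points they are. ∎

**Training error and risk.** The next lemma is an exponential-moment bound in the style of Catoni (2007). It uses a large ghost sample, an idea that goes back at least to Shawe-Taylor, Anthony, and Biggs (1993). We apply it conditionally on the cells and labels of the examples. This conditioning is what controls the risk from both sides.

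**Lemma 3.2 (★).** *Let $M\ge2$ be an integer, and draw $n$ examples from $Q$. Partition $\mathbb R^d\times\{0,1\}$ into finitely many measurable parts. For a part $\sigma$ of positive probability, let $n_\sigma$ be the number of examples in $\sigma$, and let $r_\sigma(T)=Q(T(X)\neq Y\mid\sigma)$. With probability at least $1-e^{-n/M}$, every tree $T$ satisfies*

$$
-\sum_\sigma n_\sigma\ln\!\Big(1-(1-e^{-\beta})\big(1-\tfrac1M\big)r_\sigma(T)\Big)
\le\beta\operatorname{err}(T)+|T|\ln(16dM^2)+\frac{3n}{M}+2 .
$$

**Theorem 3.3.** *Let $P$ be $K$-regular and $n\ge K\Lambda^8$. W.h.p. every decision tree $T$ satisfies*

$$
\frac{\Lambda|T|}{n}+\beta\Big(\frac{\operatorname{err}(T)}{n}-\tau_\omega\Big)
\ \ge\ I_\omega+2(1-2\omega)^2\big(R(T)-R_\omega\big)^2-O(\varepsilon).
\tag{2}
$$

*Proof.* First suppose that $P=Q$. The right side of (2) is less than $3$, and $\beta\tau_\omega\le1$. We may therefore assume $\Lambda|T|\le4n$.

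Apply Lemma 3.2 with $M=\lceil\Lambda\rceil$ and the parts $c\times\{y\}$, where $c$ is a cell of $G$. Since $\ln(16dM^2)=(1+O(\varepsilon))\Lambda$, the right side of the lemma is at most $\beta\operatorname{err}(T)+\Lambda|T|+O(\varepsilon n)$. For the left side, define

$$q_c=Q(T(X)=1\mid X\in c),\qquad \tilde q_c=\omega+(1-2\omega)q_c,\qquad \hat q_c=\frac{M\tilde q_c+1}{M+2}.$$

Then $\hat q_c\in[\omega,1-\omega]$ and $|\hat q_c-\tilde q_c|\le1/M$. Both $\hat q_c$ and $1-\hat q_c$ are at least $1/(M+2)$.

The label is independent of $X$ within $c$, so $r_{c,1}=1-q_c$ and $r_{c,0}=q_c$. Using $e^{-\beta}=\omega/(1-\omega)$, we get

$$
1-(1-e^{-\beta})\big(1-\tfrac1M\big)r_{c,1}\ \le\ \frac{\tilde q_c}{1-\omega}+\frac1M\ \le\ \frac{(1+2/M)\,\hat q_c}{1-\omega}.
$$

The same bound holds for $r_{c,0}$ with $1-\hat q_c$ in place of $\hat q_c$.

The sum $\sum_\sigma|n_\sigma/n-Q(\sigma)|$ has mean at most $\sqrt{2K/n}\le1/\Lambda$. By McDiarmid's inequality it is w.h.p. at most $2/\Lambda$. Replacing each $n_\sigma/n$ by $Q(\sigma)$ thus costs at most $2\ln(M+2)/\Lambda=O(\varepsilon)$. With the cross entropy $h(p,r)=-p\ln r-(1-p)\ln(1-r)$, we obtain

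$$
\frac{\Lambda|T|+\beta\operatorname{err}(T)}{n}\ \ge\ \sum_cQ(c)\,h(p_c,\hat q_c)+\ln(1-\omega)-O(\varepsilon).
\tag{3}
$$

Let $\bar p$ be the point of $[\omega,1-\omega]$ closest to $p$. On this interval, the derivative $\partial_rh(p,r)=(r-p)/(r(1-r))$ is at least $4(r-\bar p)$ for $r>\bar p$ and at most $4(r-\bar p)$ for $r<\bar p$. Hence

$$h(p,r)\ge h(p,\bar p)+2(r-\bar p)^2 .$$

A direct calculation, separately for $p\in[\omega,1-\omega]$ and for $p$ outside this interval, gives

$$h(p,\bar p)+\ln(1-\omega)=\iota(p)+\beta\,\theta(p).$$

So the right side of (3) is at least $I_\omega+\beta\tau_\omega+2\sum_cQ(c)(\tilde q_c-\bar p_c)^2-O(\varepsilon)$.

The risk of $T$ within $c$ is $p_c+(1-2p_c)q_c$, and $\rho(p)=p+(1-2p)\frac{\bar p-\omega}{1-2\omega}$. Therefore

$$(1-2\omega)\big(R(T)-R_\omega\big)=\sum_cQ(c)(1-2p_c)(\tilde q_c-\bar p_c).$$

Now (2) follows from the Cauchy–Schwarz inequality.

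For general $P$, couple $S$ and $S'$ as in Lemma 2.3. Given $T$, isolate each example of $S'\setminus S$ within its leaf by two cuts in feature 1, and classify it correctly. The resulting tree $T'$ has w.h.p. at most $|T|+4\gamma n$ cuts. If the new slabs are thin enough, then $T'$ makes no more errors on $S'$ than $T$ makes on $S$, and its risk under $Q$ is within $2\gamma$ of $R(T)$. Apply (2) to $T'$ and $Q$, and use Lemma 2.3(2). For $\omega>0$, the term $\beta\tau_\omega$ changes by at most $\ln(1/\omega)\min(\omega,O(\gamma))=O(\varepsilon)$. For $\omega=0$ it does not change. ∎

## 4 Upper bound

A natural construction divides the data into groups of $O(\ln d)$ examples and finds, for each group, one feature that happens to separate its classes. This loses a factor of two, because the cuts between the groups carry no information about the labels. To match Theorem 3.3, the cuts must carry $\ln d$ nats each on average.

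**Filling an arbitrary shape.** The idea is to plan in advance how many examples of each class reach each vertex. We choose the plan so that no split is much less likely than $1/d$ for a random feature. Then some feature realizes each split.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that the following holds with $L=\Lambda-C_1\ln\Lambda$. Consider $m$ examples, $1\le m\le\Lambda^4$, with fixed labels, $a$ of which are $1$. Suppose that at least $d/3$ features order these examples independently and uniformly at random. Fix any shape with $s\le\Lambda^4$ inner vertices such that*

$$(s-1)L\ge m\,\iota(a/m).$$

*With probability at least $1-1/d$, some decision tree of this shape makes at most $m\,\theta(a/m)$ errors.*

*Proof.* If $\min(a,m-a)\le\omega m$, give all leaves the majority class. So assume $\omega m<a<(1-\omega)m$. None of the hidden constants below depends on $C_1$.

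*Two words.* The integer $u-\lfloor\omega u\rfloor+\lfloor\omega(m-u)\rfloor$ is at most $a$ for $u=0$ and at least $a$ for $u=m$. It grows by at most one when $u$ grows by one. Hence it equals $a$ for some $u$. Let $v=m-u$.

Let $U$ be the binary word of length $u$ whose prefix of length $i$ has $\lfloor\omega i\rfloor$ zeros for every $i$. Let $V$ be the word of length $v$ whose prefix of length $j$ has $\lfloor\omega j\rfloor$ ones for every $j$. Together, $U$ and $V$ contain exactly $a$ ones. They list the true labels of the examples that will be classified as $1$ and as $0$, respectively.

A *request of type $(i,j)$* consists of a contiguous subword of $U$ of length $i$ and one of $V$ of length $j$. Its number of ones is within $2$ of $(1-\omega)i+\omega j$.

*A potential.* For reals $x,y,i,j\ge0$, let $\Phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$ and

$$\Psi(i,j)=\Phi\big((1-\omega)i+\omega j,\ \omega i+(1-\omega)j\big)-(i+j)h(\omega).$$

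Since $\Phi(x,y)=(x+y)\,h(x/(x+y))$, the function $\Psi$ is concave, homogeneous of degree one, and nonnegative. It is therefore nondecreasing in each argument. It vanishes exactly when $ij=0$.

For $i+j\le m$, changing one argument by at most $1$ changes $\Psi$ by at most some $\kappa=O(\ln\Lambda)$. Also, $\ln\binom{x+y}{x}$ is within $\ln(x+y+1)$ of $\Phi(x,y)$. Thus a request of type $(i,j)$ with $a'$ ones satisfies

$$\ln\binom{i+j}{a'}=\Psi(i,j)+(i+j)h(\omega)\pm O(\ln\Lambda).\tag{4}$$

In the same way, $\Psi(u,v)\le m\,\iota(a/m)+O(\ln\Lambda)\le sL$.

*Splitting a request.* Suppose that $\Psi(i,j)\le(s_1+s_2+1)L$ with $s_1,s_2\ge0$. For $(x,y)\in[0,i]\times[0,j]$, put

$$\Psi_1=\Psi(x,y),\qquad \Psi_2=\Psi(i-x,j-y),\qquad g=\Psi(i,j)-\Psi_1-\Psi_2 .$$

We claim that some integer point $(x,y)$ satisfies

$$\Psi_1\le s_1L,\qquad\Psi_2\le s_2L,\qquad g\le L+2\kappa.\tag{5}$$

This is trivial if $ij=0$. Otherwise, call an integer point *feasible* if it satisfies $x/i\ge y/j$ and the first two inequalities of (5). The point $(i,0)$ is feasible. Take a feasible point that maximizes $y-x$, and suppose that $g>L+2\kappa$ there.

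By homogeneity, $g$ vanishes on the diagonal $x/i=y/j$. A horizontal or vertical move of length at most $1$ changes $g$ by at most $2\kappa$. So both the horizontal and the vertical distance to the diagonal exceed $1$. Consequently, $(x,y+1)$ and $(x-1,y)$ lie in the rectangle and on the same side of the diagonal as $(x,y)$. Furthermore,

$$(s_1L-\Psi_1)+(s_2L-\Psi_2)\ge g-L>2\kappa .$$

If the first summand exceeds $\kappa$, then $(x,y+1)$ is feasible, because this move does not increase $\Psi_2$. Otherwise the second summand exceeds $\kappa$, and $(x-1,y)$ is feasible. Either case contradicts maximality, which proves the claim.

*The plan.* Assign the request $(U,V)$ to the root. Consider an inner vertex whose request has type $(i,j)$ and whose subtrees have $s_1$ and $s_2$ inner vertices. Choose $(x,y)$ as in (5). Give the prefixes of lengths $x$ and $y$ to the left child and the remaining suffixes to the right child.

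By induction, a vertex whose subtree has $s'$ inner vertices receives a request of potential at most $s'L$. A leaf thus receives letters from at most one of the two words. We give it class $1$ if they come from $U$ and class $0$ otherwise. If the examples at each leaf have the same label counts as its request, then the tree makes $\lfloor\omega u\rfloor+\lfloor\omega v\rfloor\le\omega m=m\,\theta(a/m)$ errors.

*Realizing the plan.* Reserve a private group of $\lfloor d/(3\Lambda^4)\rfloor$ of the random features for each inner vertex, and choose the cuts from the root downwards. Suppose that a vertex has received $m_0$ examples with $a_0$ ones, as planned, and that its children request the counts $(m_1,a_1)$ and $(m_2,a_2)$.

The examples at this vertex depend only on the groups of its proper ancestors. Hence each feature of its own group independently has exactly $a_1$ ones among its $m_1$ smallest examples with probability

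$$\binom{m_1}{a_1}\binom{m_2}{a_2}\Big/\binom{m_0}{a_0}\ \ge\ e^{-L-O(\ln\Lambda)}=\frac{\Lambda^{C_1-O(1)}}{d}.$$

The inequality follows from (4) and (5). Any such feature provides the required cut. For large enough $C_1$, the whole group fails with probability at most $d^{-2}$. A union bound over the $s\le\Lambda^4$ inner vertices finishes the proof. ∎

**From blocks to cells.** We use Lemma 4.1 for the complete shape of depth $b=\lceil\log_2\Lambda^2\rceil$, which has $B=2^b$ leaves. In each cell $c$ of $G$, fix a free feature $f_c$ (any feature if $Q(c)=0$).

Let $A\subseteq c$ be a box. We partition $A$ into slabs along $f_c$ and choose a tree of depth at most $b$ for each slab. Let $N_A\ge1$ be the least number of slabs for which this can be done with at most

$$n\,\mathbb E_P[\theta(\eta(X))\mathbf 1_{X\in A}]$$

errors on the examples of $S$ in $A$. Over a partition of $\mathbb R^d$ into such boxes, these budgets add up to $\tau_\omega n$.

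Removing an example never increases $N_A$. Adding one increases it by at most $2$, since the example can get a slab of its own. So any sum of the numbers $N_A$ over disjoint boxes changes by at most $2$ when one example is replaced.

**Lemma 4.2 (★).** *There is an absolute constant $C_2\ge1$ such that the measure*

$$\nu(A)=\frac1{B\Lambda}\sum_c\big(\iota(p_c)+C_2\varepsilon\big)\,Q(A\cap c)+C_2\Delta(A)$$

*satisfies $\mathbb EN_A\le n\nu(A)+C_2\big(\sqrt{nQ(A)}+\Lambda^4\big)$ for every box $A$ in a cell of $G$.*

Since $B\Lambda\gamma\le2/\Lambda$, Lemma 2.3 gives

$$\varepsilon\le B\Lambda\,\nu(\mathbb R^d)\le I_\omega+O(\varepsilon).\tag{6}$$

**Balancing the top of the tree.** To control the depth, each cell needs a depth that matches its share of $\nu$. A tree *refines* $G$ if each of its cells lies in a cell of $G$.

**Lemma 4.3 (★).** *There is a tree $G'$ that refines $G$, whose depth is bounded by a function of $K$ and $d$, and in which each cell $A$ at depth $k_A$ satisfies $\nu(A)\le(1+\varepsilon)2^{-k_A}\nu(\mathbb R^d)$.*

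**Theorem 4.4.** *There is an absolute constant $C_3$ such that the following holds for every $K$-regular $P$ and $s_\omega=(I_\omega+C_3\varepsilon)\,n/\Lambda$.*

1. *If $n\ge K\Lambda^8$, then w.h.p. some tree with at most $\tau_\omega n$ errors has size at most $s_\omega$.*
2. *There is $n_0=n_0(K,d)$ such that for $n\ge n_0$, with probability at least $1-e^{-n/n_0}$, some tree with at most $\tau_\omega n$ errors has both size at most $s_\omega$ and depth at most $\lceil\log_2s_\omega\rceil$.*

*Proof.* For the first part, start with $G$, divide each cell $c$ into its $N_c$ slabs, and attach their trees. The result has at most $\tau_\omega n$ errors and at most $B\sum_cN_c$ leaves. By Lemma 4.2,

$$\mathbb E\sum_cN_c\le n\nu(\mathbb R^d)+C_2\big(\sqrt{Kn}+K\Lambda^4\big)\le n\nu(\mathbb R^d)+2C_2\gamma n .$$

By McDiarmid's inequality, the sum w.h.p. exceeds its mean by at most $\gamma n$. Multiplying by $B$ and using (6) gives the claim.

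For the second part, start with $G'$ instead. By (6) and the depth bound on $G'$, each quantity $\varepsilon2^{-k_A}\nu(\mathbb R^d)$ is bounded below by a positive number that depends only on $K$ and $d$. Lemma 4.2, McDiarmid's inequality, and a union bound over the cells therefore show that, with the stated probability,

$$N_A\le(1+2\varepsilon)\,2^{-k_A}\,n\,\nu(\mathbb R^d)\le2^{-k_A-b}s_\omega\qquad\text{for every cell $A$ of $G'$.}$$

The last step uses (6) and a large enough $C_3$. Separate the slabs of $A$ by a balanced tree. The depth of the leaves below $A$ is then at most $k_A+\lceil\log_2N_A\rceil+b\le\lceil\log_2s_\omega\rceil$. Since $\sum_A2^{-k_A}=1$, there are at most $s_\omega$ leaves in total. ∎

## 5 Size and risk of optimal trees

The two bounds agree up to $O(\varepsilon)$. An optimal tree therefore has almost no room for the quadratic term in (2), and this determines its risk.

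**Error budgets and size penalties.**

**Theorem 5.1.** *Let $d$ be at least a sufficiently large absolute constant, let $P$ be $K$-regular, let $n\ge K\ln^8d$, and let $\omega\in[0,1/2)$. W.h.p. the following holds.*

1. *Every smallest tree $T$ among those with at most $\tau_\omega n$ errors has size $(I_\omega\pm O(\varepsilon))\,n/\ln d$ and satisfies*
$$|R(T)-R_\omega|=O\Big(\frac{\sqrt\varepsilon}{1-2\omega}\Big).\tag{7}$$
2. *If $\omega>0$, then every tree that minimizes $\operatorname{err}(T)+\frac{\ln d}{\beta}|T|$ satisfies (7).*

*In particular, this applies to every distribution with a density once $n$ is large enough.*

*Proof.* Let $T_0$ be the tree from Theorem 4.4(1). In the first case, $|T|\le|T_0|$ and $\operatorname{err}(T)\le\tau_\omega n$. In the second case, $\Lambda|T|+\beta\operatorname{err}(T)\le\Lambda|T_0|+\beta\operatorname{err}(T_0)$. In both cases, the left side of (2) is at most $I_\omega+C_3\varepsilon$, which gives (7). In the first case, (2) also gives $\Lambda|T|/n\ge I_\omega-O(\varepsilon)$. The last sentence follows from Lemma 2.2. ∎

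The conclusion also extends to approximate solutions. By (2), a perfect tree of size at most $(I_0+\xi)n/\ln d$, with $\xi\ge0$, has risk $R_0\pm O(\sqrt{\xi+\varepsilon})$.

Now let the noise rate be a constant $p\in(0,1/2)$, and fix $\alpha>0$. A penalty of $\alpha\ln d$ per cut corresponds to $\omega=1/(1+e^{1/\alpha})$. The excess risk is then $(1-2p)(p-\omega)_+/(1-2\omega)$, up to a term that vanishes as $d\to\infty$. This expression is zero exactly when $\alpha\ge1/\ln\frac{1-p}p$, which is the threshold stated in the introduction.

**Depth limits.**

**Theorem 5.2.** *Let $d$, $P$, and $\omega$ be as in Theorem 5.1, and let $s_\omega$ be as in Theorem 4.4. There is $n_1=n_1(K,d)$ such that for $n\ge n_1$ the following holds with probability at least $1-e^{-n/n_1}$.*

1. *The least depth $k^*$ of a tree with at most $\tau_\omega n$ errors satisfies $2^{k^*}\ge(I_\omega-O(\varepsilon))\,n/\ln d$ and $k^*\le\lceil\log_2s_\omega\rceil$.*
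2. *If $s_\omega=2^k$ for an integer $k$, then every tree with the fewest errors among those of depth at most $k$ satisfies (7).*

*Proof.* A tree of depth $k$ has fewer than $2^k$ cuts. The first part thus follows from Theorems 3.3 and 4.4(2). In the second part, the tree has size less than $s_\omega$, and by Theorem 4.4(2) it makes at most $\tau_\omega n$ errors. Now (2) gives (7). ∎

If $I_\omega$ is at least a sufficiently large constant times $\varepsilon$, the first part leaves at most two values for $k^*$. In the second part, $\omega$ may depend on $n$ and $k$. Since $I_\omega$ decreases continuously from $I_0$ towards $0$, this part covers every depth limit $k$ with $C_3\varepsilon<2^k\ln d/n\le I_0+C_3\varepsilon$.

## 6 Distributions without a density

Suppose that the label is independent of $X$ and equals $1$ with probability $p$. Cutting a single feature halfway between consecutive examples gives a perfect tree with expected risk $2p(1-p)$. One might expect that minimizing the size cannot do much worse. This is false in general.

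**Theorem 6.1 (★).** *Let $p\in(0,1/2)$ and $\zeta>0$. For every sufficiently large $d$, there is a distribution with the following properties. Each of the $d$ features is uniform on $[0,1]$. The label is independent of $X$ and equals $1$ with probability $p$. Along a geometric sequence of sample sizes $n$, with probability tending to one, every smallest perfect tree has risk at least $1/2-\zeta$.*

In the construction, the data fall into small clusters, and no cut can split two of them. Almost every cluster can be fitted with one cut, so a smallest tree must use exactly one cut in almost every cluster. However, every single cut that fits such a cluster gives the rare class to about half of it.

## 7 Outlook

We have determined the size and the risk of optimal decision trees on regular distributions, up to terms that vanish as the dimension grows. Three limitations suggest further work.

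First, the error terms decay slowly, and we have not optimized the constants. The theorems make no numerical prediction for the small benchmark instances that exact solvers handle today. It is open whether the rate $\sqrt{\ln\ln d/\ln d}$ in (7) can be improved substantially.

Second, we need continuous features. Lemma 4.1 relies on placing a threshold after any prescribed number of examples, which is impossible for binary features. Whether the same formulas hold for independent binary features is open.

Finally, we have not analyzed heuristics such as CART or YaDT. The construction in Lemma 4.1 works from the root downwards without backtracking, but it follows a plan instead of maximizing an impurity gain. It would be interesting to know whether impurity-based trees lose a constant factor in size, and whether their risk differs from $R_\omega$.

# Appendix

## A Additional Material for Section 2

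### A.1 Proof of Lemma 2.2

For $y\in\{0,1\}$, the measure $P(X\in\cdot\,,Y=y)$ has a density. Approximate both densities in $L^1$ by nonnegative functions that are constant on the boxes of a common finite grid and vanish outside it. After normalization, these functions define a distribution $Q$ arbitrarily close to $P$ in total variation. Let $G$ be a tree that performs all cuts of the grid. In each cell of positive $Q$-probability, $X$ is uniform on a box and independent of $Y$. Hence all features are free. ∎

### A.2 Proof of Lemma 2.3

Let $A$ be a box in the cell $c$, and put

$$\varphi(x,y)=\mathbf 1_{x\in A}\,\operatorname{sign}(\eta(x)-p_c)\,(y-p_c).$$

Then $|\varphi|\le1$, and $\mathbb E_Q\varphi=0$ because $Q$ is simple. Therefore

$$\mathbb E_P\big[|\eta(X)-p_c|\mathbf 1_{X\in A}\big]=\mathbb E_P\varphi\le\Delta(A).\tag{8}$$

Also $|P(A)-Q(A)|\le\Delta(A)$. Part 1 follows because $\theta$ is 1-Lipschitz and takes values in $[0,1]$.

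Summing (8) over the cells gives $\mathbb E_P|\eta(X)-p_{c(X)}|\le2\gamma$, where $c(X)$ is the cell of $X$. Moreover, $\sum_c|P(c)-Q(c)|\le2\gamma$. The claims on $\tau_\omega$ and $R_\omega$ now follow from the Lipschitz bounds. By Jensen's inequality, $I_\omega$ changes by at most $h(2\gamma)+2\gamma=O(\varepsilon)$.

For part 3, use a maximal coupling independently in each position. The two examples differ with probability at most $\gamma$, and on this event the example of $S$ is distributed according to the measure $(P-Q)_+$. This gives the bound in expectation. By McDiarmid's inequality, more than $2\gamma n$ positions differ with probability at most $e^{-2\gamma^2n}$. ∎

## B Additional Material for Section 3

### B.1 Proof of Lemma 3.2

All quantities below are right-continuous in the thresholds. Suprema over trees may therefore be taken over rational thresholds and are measurable.

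Condition on the parts $\sigma_1,\dots,\sigma_n$ of the examples. Generate an array with $n$ rows, where row $i$ contains $M$ independent examples from $Q(\cdot\mid\sigma_i)$. In each row, select one entry uniformly at random as the $i$th training example. The other entries are *ghosts*.

Let $z=e^{-\beta}$, and let $g_i(T)$ be the fraction of row $i$ that $T$ misclassifies. With $0^0=1$ and $0/0=0$, define

$$F(T)=\frac{z^{\operatorname{err}(T)}}{\prod_i\big(1-(1-z)g_i(T)\big)}.$$

Given the array, the denominator is the expectation of the numerator over the selection. Also, $F(T)$ depends on $T$ only through its labeling of the array. By Lemma 3.1,

$$\mathbb E\sup_{|T|=s}F(T)\le2(8d)^s\binom{Mn+s}{s}\le2(8dM^2)^se^{2n/M}.\tag{9}$$

The last step uses $\binom{N+s}{s}x^s(1-x)^N\le1$ with $x=M^{-2}$.

Now fix the training examples and a tree $T$. Let $g_i'(T)\le g_i(T)$ be the number of misclassified ghosts in row $i$, divided by $M$. These variables are independent and have means $(1-1/M)r_{\sigma_i}(T)$. By Jensen's inequality, the expectation of $F(T)$ over the ghosts is at least

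$$F'(T)=\frac{z^{\operatorname{err}(T)}}{\prod_i\big(1-(1-z)(1-\frac1M)r_{\sigma_i}(T)\big)}.$$

A supremum of expectations is at most the expectation of the supremum, so (9) also holds for $F'$. By Markov's inequality, $\sup_{|T|=s}F'(T)$ exceeds $4(16dM^2)^se^{3n/M}$ with probability at most $2^{-s-1}e^{-n/M}$. Summing over $s\ge0$ and taking logarithms proves the lemma. ∎

## C Additional Material for Section 4

### C.1 Proof of Lemma 4.2

Let $A\subseteq c$ and $p=p_c$. Couple $S$ with $S'\sim Q^n$ as in Lemma 2.3. We first build slabs for $S'$. Put

$$m=\Big\lfloor\frac{(B-2)L}{\iota(p)+h(1/\Lambda)}\Big\rfloor .$$

For large $d$ we have $\Lambda^3\le m\le\Lambda^4$ and $1/m\le(\iota(p)+O(\varepsilon))/(B\Lambda)$.

Sort the $n'$ examples of $S'$ in $A$ by the feature $f_c$. Divide them into blocks of $m$ consecutive examples and a remainder of fewer than $m$. Condition on which examples lie in $A$ and on their values of $f_c$. Since $A$ is a box, the independence properties of Definition 2.1 persist in $A$. Thus the labels are independent with mean $p$, and the other free features order each block independently and uniformly at random.

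Consider a block with $a$ ones. Except with probability $2e^{-2m/\Lambda^2}\le1/d$, we have $|a/m-p|\le1/\Lambda$. In that case,

$$m\,\iota(a/m)\le m\big(\iota(p)+h(1/\Lambda)\big)\le(B-2)L,$$

and Lemma 4.1 applies to the complete shape with $B-1$ inner vertices. So with probability at least $1-2/d$, the block has a tree of depth $b$ with at most $m\,\theta(a/m)$ errors. Such a block becomes one slab. Each example in any other block or in the remainder gets a slab of its own and is classified correctly. The expected number of slabs is at most

$$nQ(A)\Big(\frac1m+\frac2d\Big)+\Lambda^4\le\frac{nQ(A)}{B\Lambda}\big(\iota(p)+O(\varepsilon)\big)+\Lambda^4 .$$

The number of errors is at most $Z=\sum m\,\theta(a/m)$, where the sum ranges over all blocks. Given $n'$, concavity of $\theta$ gives $\mathbb E[Z\mid n']\le n'\theta(p)$. Changing one label changes $Z$ by at most $1$, so $\operatorname{Var}(Z\mid n')\le n'$. Since $n'$ has mean $nQ(A)$ and variance at most $nQ(A)$, we get

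$$\mathbb E\big(Z-nQ(A)\theta(p)\big)_+\le2\sqrt{nQ(A)} .$$

Now pass to $S$. Give each example of $S\setminus S'$ in $A$ its own slab. Then do the same for misclassified examples until the budget in the definition of $N_A$ is met. Each step adds at most two slabs. By parts 1 and 3 of Lemma 2.3, the expected number of steps is at most $3n\Delta(A)+2\sqrt{nQ(A)}+1$. ∎

### C.2 Proof of Lemma 4.3

The measure $\nu$ vanishes on axis-parallel hyperplanes, because $P$ and $Q$ do. Fix an integer $r\ge2$. We prove the following by induction on $j$, for every finite measure $\nu$ with this property. Every tree of depth at most $j$ has a refinement of depth at most $rj$ whose cells satisfy

$$\nu(A)\le(1-2^{1-r})^{-j}\,2^{-k_A}\,\nu(\mathbb R^d).$$

This is clear for a single leaf. Otherwise, let $(i,t)$ be the cut at the root. Divide each of its two sides along feature $i$ into slabs of measure at most $\nu(\mathbb R^d)/(2^r-2)$. At most $2^r$ slabs are needed in total, so a tree of depth at most $r$ separates them. In each slab, apply the induction hypothesis to the restriction of $\nu$ and to the subtree on that side of the root. The bound follows because $1/(2^r-2)=2^{-r}/(1-2^{1-r})$.

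The tree $G$ has depth less than $K$. It remains to choose $r$ with $(1-2^{1-r})^{-K}\le1+\varepsilon$. ∎

## D Additional Material for Section 6

### D.1 Proof of Theorem 6.1

Let $\xi=\min(\zeta/4,1/10)$ and $g=\lceil\log_2(1/\xi)\rceil$.

**The distribution.** Take an infinite sequence of fair bits and divide it into segments of length $\ell=1+g+d+g$. For $j=1,\dots,d$, swap the first bit of every segment with bit $1+g+j$ of that segment. Let $X[j]$ be the number with the resulting binary expansion. Each feature is uniform on $[0,1]$. The label is drawn independently and equals $1$ with probability $p$. We ignore the null set on which some feature is a dyadic rational.

Let $m$ be an integer chosen below. For $k\ge1$, put $N=2^{k\ell}$ and $n=mN$. A *cluster* is the set of points with given first $k$ segments. Each feature maps the $N$ clusters to the $N$ distinct dyadic intervals of length $1/N$. A *run* consists of $2^g$ clusters that differ only in the last $g$ bits of segment $k$. The clusters of a run are consecutive, and in the same order, in every feature. There are at most $\xi N$ runs.

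In segment $k+1$, let $W$ be the word formed by bits $2,\dots,g+1$, and let $Z_j$ be bit $1+g+j$. Within a cluster, feature $j$ orders the points first by $Z_j$ and then by $W$. Call a cluster *typical* if

1. for each class, it contains an example of this class with $W=0^g$ and one with $W=1^g$, and
2. there are $j$ and $j'$ such that $Z_j=Y$ and $Z_{j'}=1-Y$ on all of its examples.

A cluster has more than $2m$ examples with probability at most $e^{-m/3}$. Hence it is atypical with probability at most

$$\pi=4e^{-mp2^{-g}}+e^{-m/3}+2(1-4^{-m})^d .$$

Choose first $m$ and then $d$ so large that $(m+3)\sqrt\pi\le\xi$.

**A small perfect tree.** Using feature 1, separate the runs, cut off each atypical cluster, and separate all examples inside it. An atypical cluster with $t$ examples costs at most $t+2$ cuts. Since $\mathbb E(t+2)^2\le(m+3)^2$, the Cauchy–Schwarz inequality bounds the expected total cost of the atypical clusters by $\xi N$.

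What remains are stretches of consecutive typical clusters within a run. We fit a stretch of $r$ clusters by a path of $r$ cuts. The $i$th cut passes through the midpoint of the $i$th cluster. By condition 2, we can choose its feature so that the examples of this cluster in the lower half have class $i\bmod2$ and those in the upper half have the other class. The left child of the cut then receives the lower half of cluster $i$ and, if $i>1$, the upper half of cluster $i-1$. These examples have the same class, so the child is a leaf. The right child of the last cut is a leaf as well.

The minimum size of a perfect tree thus has mean at most $(1+2\xi)N$. The number of typical clusters has mean at least $(1-\xi)N$. Both quantities change by at most $2$ when one example is replaced. By McDiarmid's inequality, except with probability $2e^{-\xi^2N/(2m)}$, the minimum size is at most $(1+3\xi)N$ and at least $(1-2\xi)N$ clusters are typical. Assume that this holds.

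**The risk of a smallest tree.** Let $T$ be any smallest perfect tree. A cut *hits* a cluster if its threshold lies in the interior of the cluster's interval in the feature of the cut. Each cut hits at most one cluster. Each typical cluster contains both classes, so some cut of $T$ hits it. At most $5\xi N$ typical clusters can therefore be hit more than once, and at least $(1-7\xi)N$ are hit exactly once.

Consider such a cluster, and let $j$ be the feature of the cut that hits it. Each side of this cut within the cluster reaches a single leaf. Since $T$ is perfect, the two sides receive different classes, and each side contains all examples of its class in the cluster.

By condition 1, the left side contains an example with $W=1^g$. It thus contains all points of the cluster with $Z_j=0$ and $W\ne1^g$. Likewise, the right side contains all points with $Z_j=1$ and $W\ne0^g$. So $T$ assigns each class to a fraction of at least $(1-\xi)/2$ of the cluster. The label is independent of $X$, so the risk within the cluster is at least $(1-\xi)/2$. Altogether,

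$$R(T)\ge(1-7\xi)\,\frac{1-\xi}{2}\ge\frac12-4\xi\ge\frac12-\zeta .\qquad∎$$
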